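# Bias Elimination Is Asymptotically Efficient for Localization with Sensor Position Errors and Algebraic Models of Any Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider range-difference localization when the sensor positions are themselves noisy and, more generally, the estimation of an algebraic variety of any codimension from $m$ noisy points. The noise is nondegenerate Gaussian, with a fixed and possibly unknown level. We assume that the true points lie in a compact smooth part of the variety and have a limiting distribution, that generators of the variety's ideal are available and depend smoothly on the parameter, and that the noise-free problem is identifiable with a finite Cramér–Rao lower bound (CRLB). We prove that every square-integrable unbiased estimating function is a limit of bias-eliminated polynomials, and that polynomials of degree $k$ lose only $O(e^{-\gamma\sqrt k})$ of the information. This gives the exact local asymptotic minimax bound in terms of moments. We then construct a two-step estimator that attains the bound after one pass through the data, without a model for the distribution of the true points. Unless the variety lies in a hyperplane, the bound exceeds the CRLB in every direction and at every noise level.

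## I. Introduction

Localization from range differences, or time differences of arrival, becomes more accurate as sensors are added. Zeng *et al.* [1] determined how accurate it can be when the sensor positions are exact. They square the measurement equation and eliminate the bias of the resulting least-squares solution. One Gauss–Newton step toward the maximum likelihood (ML) estimate then reaches the CRLB asymptotically.

In a large network, the sensor positions are usually measured too [2], [3]. Each true position is then a nuisance parameter, which is the situation of Neyman and Scott [4]. The same happens in curve fitting, and in bundle adjustment with a fixed number of cameras. In such nonlinear models, ML is generally inconsistent [5]. The CRLB describes the attainable accuracy as the noise tends to zero [6], [7]. It does not answer the question of [1]: what is the best accuracy at a *fixed* noise level as $m\to\infty$, and which estimator attains it?

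Consistency is well understood. Gaussian bias can be removed from any polynomial [8], which gives consistent fits of algebraic hypersurfaces [9] and algebraic sets [10]. For efficiency, semiparametric theory supplies an abstract bound, defined by a projection in an infinite-dimensional space [11], [12]. Bickel and Ritov [13] attained it for linear relations, where the nuisance parameter has a sufficient statistic of lower dimension. Tsiatis and Ma [14] treated nonlinear regression by solving integral equations. Their estimator is efficient when a working model for the nuisance distribution is correct. Balanov *et al.* [15] showed that moment estimators are almost efficient in Gaussian latent-variable models at low signal-to-noise ratio. We know of no estimator proved efficient for general algebraic models at a fixed noise level and with an unrestricted nuisance distribution.

In this paper, we show that bias elimination, which serves in [1] as an initialization, is fully efficient. It suffices to multiply the model equations by monomials before eliminating the bias. Using a growing number of moment conditions is a classical idea [16]. The difficulty is to prove that these particular conditions miss nothing.

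That is an approximation problem for polynomial ideals in a weighted Fock space. Newman and Shapiro [17] solved it for one equation and the Gaussian weight. For several equations, Hörmander's division theorem [18, Sec. 7.6] loses a polynomial factor, which we cannot afford. We follow his gluing scheme and remove the loss by compactness of the Hilbert scheme. Closely related uses of Gaussian division and of such compactness appear in recent proofs of the Arveson–Douglas conjecture [19], [20], and we claim no priority for these tools. We give a full proof because we need mixture weights and a rate.

Under Assumptions 1–4 below, our contributions are as follows.

(i) We prove that bias-eliminated polynomials are dense among all unbiased estimating functions. The efficient information is therefore a limit of explicit moment matrices, and the error at degree $k$ is $O(e^{-\gamma\sqrt k})$ (Theorem 2).

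(ii) We construct an estimator that attains the local asymptotic minimax bound (Theorems 1 and 3). The nuisance parameters may be deterministic, and their limiting distribution may be discrete or singular.

(iii) We prove that the CRLB is unattainable unless the variety lies in a hyperplane. For one source with proportional position and ranging noises of level $\sigma\to\infty$, the optimal mean square of the limiting error has order at least $\sigma^6$, whereas the CRLB gives $\sigma^2$ (Theorem 4).

**Notations:** The identity matrix is $\mathbf I$, the pseudoinverse of $A$ is $A^+$, and $\preceq$ is the positive semidefinite order. Multi-indices are denoted by $\alpha$. The constants $C,\gamma>0$ may change from line to line. They may depend on the model, the noise level and the nuisance distribution, but not on $m$ or $k$.

## II. The Model and Its Efficiency Bound

### A. Problem formulation

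We observe
$$z_i=F(u_i,x^o)+r_i\in\mathbb R^D,\qquad i=1,\dots,m, \tag{1}$$
where $x^o$ is the parameter of interest and the $u_i$ are unknown.

**Example 1 (Range differences).** There are $K\ge1$ distinct sources $x_1,\dots,x_K\in\mathbb R^n\setminus\{0\}$, with $n\ge2$. The reference sensor is at the origin. Here $u=a$ is a true sensor position, and
$$F(a,x)=(a,d_1,\dots,d_K),\qquad d_l=\|a-x_l\|-\|x_l\|.$$
Squaring gives the equations
$$q_l:=d_l^2+2d_l\|x_l\|-\|a\|^2+2a^\top x_l=0.\tag{2}$$
We write $\rho_l=\|a-x^o_l\|$.

**Assumption 1.** The $r_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and one of the following holds:

- $\Sigma$ is known;
- $\Sigma=\sigma^2\Sigma_0$, with only $\sigma^2$ unknown;
- in Example 1, $\Sigma=\mathrm{diag}(\tau^2\mathbf I_n,\sigma^2\mathbf I_K)$, with both variances unknown.

The vector $\theta$ collects $x$ and the unknown variances. It ranges over $\Theta$, the product of a compact set $\mathcal X$ and compact intervals in $(0,\infty)$. The true value $\theta^o$ is an interior point.

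**Assumption 2.** The $u_i$ lie in a compact set $\mathcal U$ with nonempty interior, contained in a connected open subset $U$ of a Euclidean space. Their sample distribution $\mu_m$ converges weakly to a distribution $\mu$.

**Assumption 3.** The map $F$ is real analytic for $u\in U$ and $x$ near $x^o$. There it satisfies $q(F(u,x);x)=0$, where $q=(q_1,\dots,q_N)$ consists of polynomials in $\xi\in\mathbb R^D$ whose coefficients are $C^2$ near $\mathcal X$. At $x=x^o$:

(i) the $q_j$ generate the ideal $\mathcal I\ne\{0\}$ of all real polynomials vanishing on $F(U,x^o)$;

(ii) $\ker\partial_\xi q=\operatorname{range}\partial_uF$ for every $u\in\mathcal U$.

Let $V\subset\mathbb C^D$ be the zero set of $\mathcal I$. It may have any codimension, and arbitrary singularities away from $F(\mathcal U,x^o)$. Under $\mathbb E_\mu$, functions of $\xi$ are evaluated at $F(u,x^o)$.

For a direction $\dot x$, let $v(u)$ be the component of $\Sigma^{-1/2}\partial_xF\,\dot x$ orthogonal to the range of $\Sigma^{-1/2}\partial_uF$. Eliminating the $u_i$ from the Fisher matrix of (1) gives the asymptotic CRLB $J_{\rm CR}^{-1}/m$, where
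$$\dot x^\top J_{\rm CR}\dot x=\mathbb E_\mu\|v\|^2 .$$
Differentiating $q(F(u,x);x)=0$ gives $\partial_\xi q\,\partial_xF=-\partial_xq$. Hence $v=0$ exactly when $\partial_xq\,\dot x=0$.

**Assumption 4.** The matrix $J_{\rm CR}$ is nonsingular. No $x\in\mathcal X$ other than $x^o$ satisfies $q(F(u,x^o);x)=0$ for $\mu$-almost every $u$.

For range differences, the deployment condition of [1] is enough.

**Lemma 1.** *In Example 1, suppose that $\mathcal U$ contains no source and that $\mu$ is not concentrated on the zero set of a nonzero polynomial of degree at most two. Then Assumptions 3 and 4 hold.*

*Proof.* Let $U$ be the complement of small closed balls around the sources. Modulo (2), every polynomial has the form $\sum_S p_S(a)\prod_{l\in S}(d_l+\|x_l^o\|)$, with $S\subset\{1,\dots,K\}$. The $\rho_l^2$ are distinct irreducible real polynomials, so the products $\prod_{l\in S}\rho_l$ are linearly independent over the rational functions. This proves Assumption 3(i). Part (ii) holds because $\rho_l>0$.

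Both $q_l(\cdot;x)-q_l(\cdot;x^o)$ and $\partial_xq_l\,\dot x$ have the form $\beta d_l+2a^\top y$, with $y=x_l-x_l^o$ and $y=\dot x_l$, respectively. If such an expression vanishes $\mu$-almost everywhere, so does $\beta^2\rho_l^2-(\beta\|x_l^o\|-2a^\top y)^2$. This quadratic polynomial must then be zero. Since $n\ge2$, it follows that $\beta=0$ and $y=0$. ∎

**Example 2 (Multiple views).** Let $F$ stack the images of a scene point $u$ in $K\ge2$ pinhole cameras with distinct centers, and let $x$ parametrize the cameras analytically. The variety has codimension $2K-3$, and its ideal is generated by the bifocal and trifocal constraints [21]. Off the baselines, triangulation is a rational local inverse of $F$. Thus Assumption 3 holds if $\mathcal U$ lies in front of the cameras and avoids the baselines. Assumption 4 is a condition on the scene and on $\mathcal X$; in particular, the gauge must be fixed.

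### B. Unbiased estimating functions

Assumptions 1–4 are in force from now on. Let $\varphi_u$ be the density of $\mathcal N(F(u,x^o),\Sigma)$, and let $P$ have density $p=\mathbb E_\mu\varphi_u$. Write $\mathbb E$ for expectation under $P$. Let $s=\nabla_\theta\log p$ be the score with $\mu$ held fixed. The space of unbiased estimating functions is
$$\mathcal Z=\Big\{g\in L^2(P):\ \int g\varphi_u=0\ \text{ for all }u\in\mathcal U\Big\}.$$
It is the orthogonal complement of the functions $\varphi_u/p$, which are bounded by $Ce^{C\|z\|}$. Let $s^*$ be the projection of $s$ onto $\mathcal Z$, and put $J=\mathbb E[s^*s^{*\top}]$. For a parameter direction $\eta$,
$$\eta^\top J\eta=\max_{g\in\mathcal Z}\ \mathbb E\big[2g\,\eta^\top s-g^2\big]=\inf_f\ \mathbb E(\eta^\top s-f)^2,\tag{3}$$
where $f$ ranges over finite linear combinations of the $\varphi_u/p$.

For $g\in L^2(P)$, define its *transform* $G(\xi)$ as the mean of $g$ under $\mathcal N(\xi,\Sigma)$. It extends to an entire function on $\mathbb C^D$. If $\eta$ changes $x$ and $\Sigma$ at rates $\dot x$ and $\dot\Sigma$, differentiation under the integral gives
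$$\mathbb E[g\,\eta^\top s]=\Lambda_\eta(G):=\mathbb E_\mu\Big[\nabla G^\top\partial_xF\,\dot x+\tfrac12\operatorname{tr}(\dot\Sigma\nabla^2G)\Big].\tag{4}$$

On polynomials, the inverse of the transform is the finite series
$$\mathcal B_\Sigma=\exp\big(-\tfrac12\operatorname{tr}(\Sigma\nabla^2)\big).$$
This is the bias elimination operator. Let $h_k(z;\theta)$ be the vector with entries
$$\mathcal B_{\Sigma(\theta)}\big[z^\alpha q_j(z;x)\big],\qquad|\alpha|\le k,\quad 1\le j\le N.$$
When $\theta$ is the true parameter, $h_k(z_i;\theta)$ has mean zero whatever $u_i$ is. At $\theta^o$, put
$$H_k=-\mathbb E\,\partial_\theta h_k=\mathbb E[h_ks^\top],\qquad\Omega_k=\mathbb E[h_kh_k^\top],\qquad J_k=H_k^\top\Omega_k^+H_k .$$
The two expressions for $H_k$ agree by differentiating the zero-mean identity. These matrices involve only finitely many moments of $P$.

Let $\mathcal I_k$ be the span of the $\xi^\alpha q_j(\xi;x^o)$ with $|\alpha|\le k$. Then $\eta^\top J_k\eta$ is the maximum in (3) restricted to $g\in\mathcal B_\Sigma\mathcal I_k$. Hence $J_k\preceq J_{k+1}\preceq J$.

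**Lemma 2.** *(i) $J_k\succ0$ for all large $k$. (ii) If $\theta\in\Theta$ and $\mathbb E\,h_k(z;\theta)=0$ for all $k$, then $\theta=\theta^o$.*

*Proof.* (i) The kernels of the $J_k$ decrease. It therefore suffices to show that $\eta=0$ whenever $\Lambda_\eta$ vanishes on $\mathcal I$. Taking $G=q_j^2$ in (4) gives
$$\mathbb E_\mu[\nabla q_j^\top\dot\Sigma\nabla q_j]=0\quad\text{for all }j.$$
If $\dot\Sigma$ is a multiple of $\Sigma_0$, Assumption 3(ii) forces $\dot\Sigma=0$.

In the case of two variances, the same identity gives $\dot\Sigma=\mathrm{diag}(-\beta\mathbf I,\beta\mathbf I)$. Taking $G=(d_1+\|x_1^o\|)^jq_1$ gives $0=(2\beta j+O(1))\,\mathbb E_\mu\rho_1^j$. Letting $j\to\infty$ shows that $\beta=0$.

Finally, $G=(\partial_xq_j\,\dot x)q_j$ gives $\mathbb E_\mu(\partial_xq_j\,\dot x)^2=0$. Thus $\dot x=0$ by Assumption 4.

(ii) Let $M(t)=\mathbb E_\mu e^{t^\top\xi}$ and $B=\Sigma(\theta^o)-\Sigma(\theta)$. The hypothesis says that all Taylor coefficients of the entire function
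$$q_j(\partial_t;x)\big[e^{t^\top Bt/2}M(t)\big]$$
vanish. Each ratio $\partial^\alpha M/M$ is bounded for real $t$. Divide by $e^{t^\top Bt/2}M(t)$ and let $t\to\infty$ along rays. It follows that the top-degree part of each $q_j(\cdot;x)$ vanishes on the range of $B$.

Some $q_j(\cdot;x)$ is nonzero, by Assumptions 3 and 4. Hence $B=0$ if $B$ is a multiple of $\Sigma_0$. The same holds in the case of two variances, where the top-degree part is $d_l^2-\|a\|^2$. Now $q_j(\cdot;x)$ is orthogonal to all polynomials under $\mu$, so it vanishes almost everywhere. Assumption 4 gives $x=x^o$. ∎

### C. The lower bound

Let $\mathcal N_m(R)$ be the set of $(\theta,u_1,\dots,u_m)\in\Theta\times\mathcal U^m$ such that $\|\theta-\theta^o\|\le R/\sqrt m$ and $\mu_m$ is within $1/\log m$ of $\mu$ in the bounded Lipschitz metric. A *loss* is a bounded continuous function $\ell\ge0$ with symmetric convex sublevel sets. The next result is an application of standard theory.

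**Theorem 1.** *For every sequence of estimators $T_m$ and every loss $\ell$,*
$$\lim_{R\to\infty}\liminf_{m\to\infty}\ \sup_{\mathcal N_m(R)}\mathbb E_{\theta,u}\,\ell\big(\sqrt m(T_m-\theta)\big)\ \ge\ \int\ell\,d\mathcal N(0,J^{-1}).\tag{5}$$

*Proof.* Let $b\ge0$, and let $\nu$ be a finitely supported distribution on $\mathcal U$. For small $t\ge0$, take the parameter $\theta^o+t\eta$ and draw the $u_i$ independently from $(1-tb)\mu+tb\nu$. Denote the density of an observation by $p_t$.

For any $\epsilon>0$, the first two $t$-derivatives of $p_t/p$ are $O(e^{\epsilon\|z\|^2})$ when $t$ is small. Hence the path is differentiable in quadratic mean, with score
$$\eta^\top s+b\,(\mathbb E_\nu\varphi_u/p-1).$$
These scores form a convex cone. The entries of $J^{-1}s^*$ lie in its closed linear span, and the inner product of $J^{-1}s^*$ with the displayed score is $\eta$.

The local asymptotic minimax theorem for convex tangent cones [12, Thm. 25.21] now applies. It bounds the limiting maximal risk over finitely many paths at $t=m^{-1/2}$, in the supremum over such finite collections, from below by the right side of (5). Along each path, $\mu_m$ is within $1/\log m$ of $\mu$ with probability tending to one. Conditioning on the $u_i$ proves (5), because $\ell$ is bounded. ∎

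## III. Completeness of Bias Elimination

The matrix $J$ is defined by an infinite-dimensional projection. Our main theorem shows that polynomials compute it.

**Theorem 2.** *The space $\mathcal B_\Sigma\mathcal I$ is dense in $\mathcal Z$. Moreover,*
$$0\preceq J-J_k\preceq Ce^{-\gamma\sqrt k}\,\mathbf I .$$

In particular, $J$ does not depend on the set $\mathcal U$. In Example 1, nothing is lost by squaring the measurement equation, although squaring discards the sign of the range.

The proof uses the following lemma, which is proved in the Appendix. Call $\psi(\zeta)=|\zeta|^2-\lambda(\zeta)$ *admissible* if $\lambda:\mathbb C^D\to\mathbb R$ is Lipschitz. Write $\|f\|_\psi^2=\int_{\mathbb C^D}|f|^2e^{-\psi}$.

**Lemma 3.** *There are an integer $d$ and Hermitian norms $|\cdot|_\zeta$, $\zeta\in\mathbb C^D$, on the space $B_0$ of complex polynomials of degree at most $d$ vanishing on $V$, with the following properties. The norms are comparable with a fixed norm up to a factor $C(1+|\zeta|)^d$. For $\Phi:\mathbb C^D\to B_0$, let $T\Phi(\zeta)$ be the value of the polynomial $\Phi(\zeta)$ at $\zeta$, and compute $\|\Phi\|_\psi$ using $|\Phi(\zeta)|_\zeta$. Then $|T\Phi(\zeta)|\le C|\Phi(\zeta)|_\zeta$, and for admissible $\psi$:*

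*(i) For each $\bar\partial$-closed $B_0$-valued $(0,1)$-form $f$ of finite norm, the equation $\bar\partial w=f$ has a solution with $\|w\|_\psi\le C\|f\|_\psi$. The same holds for the weight $\psi-\beta$ if $\beta$ is smooth and its complex Hessian is at most $\mathbf I/4$.*

*(ii) Each entire $G$ of finite norm that vanishes on $V$ equals $T\Phi$ for an entire $\Phi$ with $\|\Phi\|_\psi\le C\|G\|_\psi$.*

*The constants depend only on $V$ and on a bound for the Lipschitz constant of $\lambda$.*

*Proof of Theorem 2.* Choose linear coordinates in which $\Sigma=\mathbf I$.

*Step 1: Passage to entire functions.* Apply the Hermite expansion and Bargmann's isometry [22] at each center $\xi$, and average over $\mu$. For $g\in L^2(P)$ with transform $G$, this gives
$$\mathbb Eg^2=\mathbb E_\mu\sum_\alpha\frac{|\partial^\alpha G(\xi)|^2}{\alpha!}=\|G\|_\psi^2,\qquad e^{-\psi(\zeta)}=\pi^{-D}\,\mathbb E_\mu e^{-|\zeta-\xi|^2}.\tag{6}$$
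This $\psi$ is admissible because $\xi$ is bounded. We drop it from the notation for the norm. Let $Z$ be the Hilbert space of entire functions of finite norm that vanish on $V$.

We claim that $g\in\mathcal Z$ implies $G\in Z$. Fix an interior point $u$ of $\mathcal U$, and let $j$ be the rank of $\partial_uF$ there. By Assumption 3(ii), near $F(u,x^o)$ the set $V$ lies in a complex manifold of dimension $j$. The function $G$ vanishes on a $j$-dimensional submanifold of $\mathbb R^D$ inside it, and hence on the complex manifold near that point. So $G$ vanishes on a nonempty open subset of $V$. Since $F$ is analytic and $U$ is connected, $V$ is irreducible. Therefore $G$ vanishes on $V$.

*Step 2: Polynomial approximation.* Let $G=T\Phi$, with $\Phi$ entire and $\|\Phi\|<\infty$. We show that for large $k$,
$$\operatorname{dist}(G,\mathcal I_k\otimes\mathbb C)\le C\big\|\mathbb 1_{\{|\zeta|\ge\gamma\sqrt k\}}\Phi\big\|+Ce^{-\gamma k}\|\Phi\|.\tag{7}$$

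Fix a smooth $\beta\ge0$ that vanishes for $|\zeta|\le2$ and equals $|\zeta|^2$ for $|\zeta|\ge3$. For $R\ge1$, put $\beta_R(\zeta)=\delta R^2\beta(\zeta/R)$. Choose $\delta\in(0,1)$ so small that its complex Hessian is at most $\mathbf I/4$.

Let $\chi_R$ be a cutoff with uniformly bounded gradient, equal to one for $|\zeta|\le R$ and to zero for $|\zeta|\ge2R$. Solve $\bar\partial w=\Phi\,\bar\partial\chi_R$ with the weight $\psi-\beta_R$. Then $\Phi_R=\chi_R\Phi-w$ is entire. Since $\beta_R$ is nonnegative and vanishes on the support of $\chi_R$,
$$\|\Phi-\Phi_R\|\le C\|\mathbb 1_{\{|\zeta|\ge R\}}\Phi\|,\qquad\|\Phi_R\|_{\psi-\beta_R}\le C\|\Phi\|.$$

We have $\beta_R\ge\delta(|\zeta|^2-9R^2)$. Hence, in a fixed norm on $B_0$,
$$\int|\Phi_R|^2e^{-(1-\delta/2)|\zeta|^2}\le Ce^{9\delta R^2}\|\Phi\|^2 .$$
On the other hand, $\|\Psi\|^2\le C\int|\Psi|^2e^{-(1-\delta/4)|\zeta|^2}$ for every $\Psi$. Monomials are orthogonal for both Gaussian weights, and the ratio of their two squared norms decays geometrically with the degree. The Taylor polynomial of $\Phi_R$ of degree $k-k_1$ therefore has squared error at most $Ce^{9\delta R^2-\gamma k}\|\Phi\|^2$.

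For a suitable fixed $k_1$, Assumption 3(i) shows that $T$ maps this Taylor polynomial into $\mathcal I_k\otimes\mathbb C$. Taking $R$ to be a small multiple of $\sqrt k$ proves (7).

By Lemma 3(ii), (7) applies to every $G\in Z$. The weight is invariant under complex conjugation, so a real $G$ can be approximated by real polynomials. Together with (6), this proves density.

*Step 3: Decay of the optimal function.* We use a weighted argument familiar from Bergman kernel estimates [23]. By the Cauchy estimates, $|\Lambda_\eta(G)|$ is bounded by a constant times the $L^2$ norm of $G$ on a fixed ball. Hence there is $G^*\in Z$ with $\Lambda_\eta(G)=\langle G,G^*\rangle$ for all $G\in Z$.

Put $E(\zeta)=\exp(\epsilon\min(|\zeta|,t))$, where $0<\epsilon\le1$ and $t>0$. The weights $\psi\pm2\log E$ are admissible, uniformly in $\epsilon$ and $t$. Lemma 3 gives an entire $\Phi$ and a function $w$ such that
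$$T\Phi=G^*,\quad\|E\Phi\|\le C\|EG^*\|,\qquad\bar\partial w=\bar\partial(E^2\Phi),\quad\|w/E\|\le C\epsilon\|EG^*\|.$$
The function $\widetilde G=T(E^2\Phi-w)=E^2G^*-Tw$ belongs to $Z$. Moreover, $|\Lambda_\eta(\widetilde G)|\le C\|\widetilde G/E\|\le C\|EG^*\|$. Therefore
$$\|EG^*\|^2=\Lambda_\eta(\widetilde G)+\langle Tw,G^*\rangle\le C\|EG^*\|+C\epsilon\|EG^*\|^2 .$$
Fix $\epsilon$ with $C\epsilon\le1/2$, and let $t\to\infty$. We obtain $\|e^{\epsilon|\zeta|}G^*\|<\infty$.

Apply Lemma 3(ii) once more, with the weight $\psi-2\epsilon|\zeta|$, and use the resulting $\Phi$ in (7). This gives $\operatorname{dist}(G^*,\mathcal I_k\otimes\mathbb C)\le Ce^{-\gamma\sqrt k}$. Finally,
$$2\operatorname{Re}\Lambda_\eta(G)-\|G\|^2=\|G^*\|^2-\|G-G^*\|^2 ,$$
and dropping the imaginary parts of the coefficients of $G$ does not decrease the left side. By (3), (4) and (6),
$$\eta^\top J\eta\le\|G^*\|^2,\qquad\eta^\top J_k\eta=\|G^*\|^2-\operatorname{dist}(G^*,\mathcal I_k\otimes\mathbb C)^2 .$$
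Summing over an orthonormal basis of directions $\eta$ bounds the trace of $J-J_k$ and completes the proof. ∎

## IV. An Efficient Two-Step Estimator

As in [1], we first find a $\sqrt m$-consistent estimate and then correct it once. Here the correction also uses bias-eliminated polynomials. Write $\bar h_k(\theta)=m^{-1}\sum_ih_k(z_i;\theta)$.

**Algorithm 1: Efficient bias elimination**

1. Set $k=\lceil\log\log m\rceil$. Accumulate the sample moments of the $z_i$ up to degree $2(k+\deg q)$.
2. Let $\tilde\theta$ minimize $\sum_{j=0}^{k}e^{-j^2}\|\bar h_j(\theta)\|$ over $\Theta$, to within $m^{-1/2}$.
3. At $\tilde\theta$, compute
$$\widehat H=-\partial_\theta\bar h_k,\qquad\widehat\Omega=\frac1m\sum_ih_k(z_i)h_k(z_i)^\top,\qquad\widehat A=(\widehat\Omega+m^{-1/8}\mathbf I)^{-1}\widehat H .$$
4. Output $\hat\theta=\tilde\theta+(\widehat A^\top\widehat H)^{+}\widehat A^\top\bar h_k(\tilde\theta)$.

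Line 1 takes one pass and $O(m(\log\log m)^D)$ arithmetic operations. The other lines use only the stored moments. Line 2 is a possibly nonconvex problem in $\dim\theta$ variables, and we do not bound its cost. Any $\sqrt m$-consistent estimate may replace it.

**Theorem 3.** *Let the data of size $m$ be generated with a parameter $\theta_m\to\theta^o$ and any $u_1,\dots,u_m\in\mathcal U$ such that $\mu_m\to\mu$. Then*
$$\sqrt m\,(\hat\theta-\theta_m)\to\mathcal N(0,J^{-1})$$
*in distribution, and $\widehat A^\top\widehat H\to J$ in probability. In particular, $\hat\theta$ attains equality in (5).*

*Proof.* The entries of $h_j$ and of its first two $\theta$-derivatives are polynomials of degree $j+O(1)$. Their coefficients are at most $(j+2)^{C(j+1)}$, uniformly on $\Theta$. By the Gaussian moment formula, their suprema over $\Theta$ have fourth moments obeying a bound of the same form. For $j\le k$, this bound is $m^{o(1)}$.

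*Step 1: The initial estimate.* The vectors $h_j(z_i;\theta_m)$ are independent and centered. The objective in Line 2 is therefore $O_p(m^{-1/2})$ at $\theta_m$. Hence $\bar h_j(\tilde\theta)=O_p(m^{-1/2})$ for each fixed $j$.

The sample moments converge in probability to those of $P$. So $\bar h_j$ and its derivative converge uniformly on $\Theta$. Lemma 2(ii) and compactness give $\tilde\theta\to\theta^o$ in probability. By Lemma 2(i), some $H_j$ has full column rank. With probability tending to one,
$$\gamma\|\tilde\theta-\theta_m\|\le\|\bar h_j(\tilde\theta)-\bar h_j(\theta_m)\|=O_p(m^{-1/2}).$$

*Step 2: Population weights.* Let $\mathbb E_m$ refer to the mixture with parameters $(\theta_m,\mu_m)$, and let $s_m$ be its score. Put $h=h_k(\cdot;\theta_m)$ and
$$H=\mathbb E_m[hs_m^\top],\qquad\Omega=\mathbb E_m[hh^\top],\qquad A=(\Omega+m^{-1/8}\mathbf I)^{-1}H .$$
For fixed $\eta$, the vector $A\eta$ maximizes
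$$Q_m(b)=2b^\top H\eta-b^\top(\Omega+m^{-1/8}\mathbf I)b ,$$
and the maximum is $\eta^\top A^\top H\eta$.

Given $\epsilon>0$, Theorem 2 provides $j$ with $\eta^\top J_j\eta\ge\eta^\top J\eta-\epsilon$. Let $b_0=\Omega_j^+H_j\eta$, padded with zeros. Then $Q_m(b_0)\to\eta^\top J_j\eta$.

Conversely, fix $f$ as in (3). Let $f_m$ be the same linear combination of density ratios, formed at $(\theta_m,\mu_m)$. Since $\mathbb E_m[hf_m]=0$,
$$\max_bQ_m(b)\le\mathbb E_m(\eta^\top s_m-f_m)^2\longrightarrow\mathbb E(\eta^\top s-f)^2 .$$
The limit holds because the integrands, including the densities, converge pointwise and are bounded by $Ce^{-\gamma\|z\|^2}$. The two bounds and (3) show that $A^\top H\to J$.

Since $Q_m$ is quadratic,
$$\mathbb E_m\big[((A\eta-b_0)^\top h)^2\big]\le Q_m(A\eta)-Q_m(b_0)\le\epsilon+o(1).$$
The left side is the second moment of $\sqrt m(A\eta-b_0)^\top\bar h_k(\theta_m)$. Lyapunov's theorem gives $\sqrt m\,b_0^\top\bar h_k(\theta_m)\to\mathcal N(0,\eta^\top J_j\eta)$. Letting $\epsilon\to0$, we obtain
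$$\sqrt m\,A^\top\bar h_k(\theta_m)\to\mathcal N(0,J).\tag{8}$$

*Step 3: Estimated weights.* By Step 1 and the moment bounds, the quantities $\widehat H-H$, $\widehat\Omega-\Omega$ and $\bar h_k(\theta_m)$ are $O_p(m^{-1/2+o(1)})$. Both regularized inverses have norm at most $m^{1/8}$. Hence
$$\|A\|\le m^{1/8+o(1)},\qquad\widehat A-A=O_p(m^{-1/4+o(1)}),$$
and $\widehat A^\top\widehat H\to J$. Taylor expansion gives
$$\bar h_k(\tilde\theta)=\bar h_k(\theta_m)-\widehat H(\tilde\theta-\theta_m)+O_p(m^{-1+o(1)}).$$
Substituting this into Line 4 yields
$$\sqrt m(\hat\theta-\theta_m)=J^{-1}\sqrt m\,A^\top\bar h_k(\theta_m)+o_p(1),$$
and (8) gives the stated limit. The limit holds along every sequence chosen from the sets $\mathcal N_m(R)$. This proves equality in (5). ∎

## V. Comparison with the CRLB

By Theorems 1 and 3, the optimal asymptotic covariance for $x$ is the block $[J^{-1}]_{xx}$. It satisfies $[J^{-1}]_{xx}\succeq J_{xx}^{-1}$, with equality when $\Sigma$ is known. Part (iii) below uses the moment-matching argument common at low signal-to-noise ratio; compare [15].

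**Theorem 4.** *(i) If $V$ lies in no hyperplane, then $J_{xx}\prec J_{\rm CR}$.*

*(ii) In Example 1 with $K=1$ and $\Sigma=\mathrm{diag}(\tau^2\mathbf I_n,\sigma^2)$, put $y=\nabla_xd_1$. Then*
$$J_{\rm CR}=\frac{\mathbb E_\mu[yy^\top]}{\sigma^2+\tau^2},\qquad J_{xx}\preceq\mathbb E_\mu\left[\frac{yy^\top}{\sigma^2+\tau^2+(n-1)\tau^4/(2\rho_1^2)}\right].$$

*(iii) Let $\Sigma=\sigma^2\Sigma_0$ and $\dot x\neq0$. Let $e$ be the least degree of a polynomial $G\in\mathcal I$ with $\Lambda_{(\dot x,0)}(G)\ne0$. Then $\dot x^\top J_{xx}\dot x$ has exact order $\sigma^{-2e}$ as $\sigma\to\infty$. In Example 1 with $K=1$, $\operatorname{tr}J_{xx}^{-1}$ has exact order $\sigma^6$, while $\operatorname{tr}J_{\rm CR}^{-1}$ is proportional to $\sigma^2$.*

*Proof.* Write $\eta=(\dot x,0)$ and $\Lambda=\Lambda_\eta$.

(i) Take $\Sigma=\mathbf I$, and let $G$ be the transform of $\eta^\top s^*$. It vanishes on $V$, so its gradient is normal and $\Lambda(G)=\mathbb E_\mu[\nabla G^\top v]$. By (3) and (6),
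$$\dot x^\top(J_{\rm CR}-J_{xx})\dot x=\mathbb E_\mu\|v-\nabla G\|^2+\mathbb E_\mu\sum_{|\alpha|\ge2}\frac{(\partial^\alpha G)^2}{\alpha!}.$$
Suppose that this vanishes for some $\dot x\ne0$. Then the entire function $G$ is affine. Its gradient equals $v$ almost everywhere, and so is nonzero by Assumption 4. Thus $V$ lies in a hyperplane.

(ii) The vector $\nabla_ad_1$ has unit length, which gives the formula for $J_{\rm CR}$. For $G\in\mathcal I$, put $w=\partial G/\partial d_1$ and differentiate $G(a,d_1(a))=0$. We obtain $\nabla_aG=-w\nabla_ad_1$. Differentiating again shows that the restriction of $\nabla_a^2G$ to the orthogonal complement of $\nabla_ad_1$ is $-(w/\rho_1)\mathbf I_{n-1}$. The terms of order one and two in (6) therefore give
$$\mathbb E(\mathcal B_\Sigma G)^2\ge\mathbb E_\mu\Big[w^2\Big(\sigma^2+\tau^2+\frac{(n-1)\tau^4}{2\rho_1^2}\Big)\Big].$$
Also, $\Lambda(G)=\mathbb E_\mu[w\,y^\top\dot x]$. Maximizing over $w$ pointwise and applying Theorem 2 proves the inequality.

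(iii) In this part, constants do not depend on $\sigma\ge1$. Take $\Sigma_0=\mathbf I$. Then (6) becomes
$$\|G\|^2=\mathbb E_\mu\sum_\alpha\sigma^{2|\alpha|}(\partial^\alpha G)^2/\alpha!.$$
By Theorem 2, $\dot x^\top J_{xx}\dot x$ is the supremum of $\Lambda(G)^2/\|G\|^2$ over nonzero $G\in\mathcal I$. A fixed $G$ of degree $e$ with $\Lambda(G)\neq0$ gives the lower bound.

For the upper bound, note that $\Lambda$ annihilates every polynomial of degree less than $e$ that vanishes on $F(\mathcal U,x^o)$. In degrees less than $e$, it therefore agrees with a finite combination $\Lambda'$ of evaluations at points of that set. For $G\in\mathcal I$ and $\xi\in F(\mathcal U,x^o)$, Taylor expansion at $\xi$ gives
$$|\Lambda(G)|=|(\Lambda-\Lambda')(G)|\le\sum_{|\alpha|\ge e}C^{|\alpha|}\,|\partial^\alpha G(\xi)|/\alpha!.$$
Applying the Cauchy–Schwarz inequality and averaging over $\mu$ gives $\Lambda(G)^2\le C\sigma^{-2e}\|G\|^2$.

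For one source, $G=(\partial_xq_1\,\dot x)q_1$ shows that $e\le3$ in every direction. The elements of $\mathcal I$ of degree at most two are the constant multiples of $q_1$. Since $n\ge2$, some $\dot x\neq0$ satisfies $\Lambda(q_1)=0$, and this direction has $e=3$. ∎

## VI. Conclusion

For algebraic measurement models satisfying Assumptions 1–4, we have determined the best large-sample accuracy at every fixed noise level. It is given by the limit of the moment matrices $J_k$. One correction step based on bias-eliminated polynomials attains it, and degree $O(\log^2(1/\epsilon))$ retains all but a fraction $\epsilon$ of the information. For localization with noisy sensor positions, this bound is strictly larger than the CRLB. The results are asymptotic and require nondegenerate Gaussian noise. We have not studied finite-sample performance.

## Appendix: Proof of Lemma 3

### A. A compact family of resolutions

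Let $X\subset\mathbb P^D$ be the projective closure of $V$. Let $\mathcal H$ be the set of closed subschemes of $\mathbb P^D$ with the same Hilbert polynomial as $X$. Identify forms of degree $j$ with the space $\mathcal P_j$ of polynomials of degree at most $j$ on $\mathbb C^D$. We use four classical results.

**(F1)** There is an integer $d$ such that the ideal sheaf $\mathcal J_Y$ of every $Y\in\mathcal H$ is $d$-regular. The map $Y\mapsto B_0(Y):=H^0(\mathcal J_Y(d))\subset\mathcal P_d$ identifies $\mathcal H$ with a compact subset of a Grassmannian [24]. The module $\bigoplus_{j\ge d}H^0(\mathcal J_Y(j))$ has a finite linear free resolution [25].

**(F2)** Passing from algebraic to analytic coherent sheaves preserves exactness. The polynomials vanishing on an algebraic set generate its sheaf of vanishing holomorphic functions [26].

**(F3)** Suppose that a coherent analytic sheaf has a finite free resolution near $0\in\mathbb C^D$. There are arbitrarily small compact convex neighborhoods $\Pi$ of $0$ with the following property. The resolution remains exact, and all its maps have closed range, on the Banach spaces of functions continuous on $\Pi$ and holomorphic inside. These are Douady's privileged neighborhoods [27, §7].

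**(F4)** Suppose that a Hermitian holomorphic bundle on $\mathbb C^D$, with the weight included in its metric, has curvature at least $\gamma\mathbf I$ in Nakano's sense. Then every square-integrable $\bar\partial$-closed $(0,j)$-form $f$, $j\ge1$, equals $\bar\partial w$ for some $w$ with $\|w\|\le C\gamma^{-1/2}\|f\|$ [28, Ch. VIII, §6].

View an element of $\mathcal P_d\otimes\mathcal P_1^{\otimes j}$ as a polynomial $b(y_0;y_1,\dots,y_j)$. Let $T_\zeta$ substitute $\zeta$ for the last argument. Define
$$B_j(Y)=\{b\in B_{j-1}(Y)\otimes\mathcal P_1:\ T_\zeta T_\zeta b=0\text{ for all }\zeta\},\qquad j\ge1.$$
These are the successive spaces of linear syzygies, so they give the resolution in (F1). Their dimensions are determined by the Hilbert function and hence do not depend on $Y$. Being kernels of constant dimension, they vary continuously with $Y$.

By (F2), the maps $(Tb)(\zeta)=T_\zeta b(\zeta)$ form an exact sequence of analytic sheaves
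$$\cdots\to\mathcal O\otimes B_1(Y)\to\mathcal O\otimes B_0(Y)\to\mathcal J_Y\to0\quad\text{on }\mathbb C^D.\tag{9}$$
Fix a Hermitian norm on each $\mathcal P_d\otimes\mathcal P_1^{\otimes j}$.

**Lemma 4.** *There are $\kappa\in(0,1)$ and $C$ such that the following holds for all $Y\in\mathcal H$ and $j\ge0$. Let $f$ be bounded and holomorphic on the unit ball. If $j=0$, suppose that $f$ is a section of $\mathcal J_Y$. If $j\ge1$, suppose that $f$ takes values in $B_{j-1}(Y)$ and $Tf=0$. Then, on the ball of radius $\kappa$, we have $f=Tb$ for a holomorphic $B_j(Y)$-valued $b$ with $\sup|b|\le C\sup|f|$.*

*Proof.* Fix $Y_0\in\mathcal H$. Apply (F3) to the resolution of $\mathcal O/\mathcal J_{Y_0}$ given by (9), with $\Pi$ inside the unit ball. All norms below are suprema over $\Pi$. By the open mapping theorem, each $b$ at level $j$ admits $b'$ at level $j+1$ such that
$$\|b-Tb'\|\le C\|Tb\|,\qquad\|b'\|\le C\|b\|.$$

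For $Y$ near $Y_0$, identify each $B_j(Y)$ with $B_j(Y_0)$ by orthogonal projection. The differentials $T'$ of $Y$ then differ from $T$ by at most $\epsilon$ in operator norm. The element $b-T'b'$ has the same image under $T'$ as $b$, and
$$\|b-T'b'\|\le C\|T'b\|+2C\epsilon\|b\|.$$
Take $2C\epsilon\le1/2$ and iterate. Every $f$ in the range of $T'$ then has a preimage of norm at most $3C\|f\|$.

The given $f$ is in that range, by (9) and Cartan's Theorem B on the unit ball. The lemma therefore holds near $Y_0$. Compactness of $\mathcal H$ completes the proof. ∎

### B. The norms and part (i)

Write $B_j=B_j(X)$. For $\varrho>0$, let $S_{\zeta,\varrho}$ substitute $\zeta+\varrho y_i$ for every argument $y_i$. It maps $B_j$ onto $B_j(Y)$, where $Y\in\mathcal H$ is the inverse image of $X$ under $y\mapsto\zeta+\varrho y$. Moreover,
$$T_yS_{\zeta,\varrho}=S_{\zeta,\varrho}T_{\zeta+\varrho y}.$$

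For a large constant $L$, define $|b|_\zeta=|S_{\zeta,L}b|$. Then $|T_\zeta b|_\zeta\le C|b|_\zeta$, and the polynomial comparison with a fixed norm holds on $B_0$. For fixed $\varrho$ and $|\zeta'-\zeta|\le1$, the norms $|S_{\zeta,\varrho}b|$ and $|b|_{\zeta'}$ are uniformly comparable. Lemma 4 therefore holds in these norms on every ball of radius $\varrho\le1$, with a constant independent of the center.

Translation is the exponential of differentiation. Hence
$$S_{\zeta,L}=\exp\Big(L^{-1}\sum_i\zeta_iN_i\Big)S_{0,L}$$
for fixed commuting matrices $N_i$. So $(B_j,|\cdot|_\zeta)$ is isometric to a holomorphic subbundle of a flat bundle, with second fundamental form $O(1/L)$. Its curvature is $O(1/L^2)$. Fix $L$ so large that the curvature is at least $-\mathbf I/4$ in Nakano's sense for all $j$.

Mollifying $\lambda$ at a large fixed scale changes it by a bounded amount and makes its complex Hessian at most $\mathbf I/4$. Both the scale and the bound depend only on the Lipschitz constant. With the weight $\psi-\beta$, the total curvature is then at least $\mathbf I/4$. Thus (F4) proves part (i), and also its analogue for all $B_j$ and all positive form degrees.

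### C. Gluing and part (ii)

Put $\varrho_0=1$ and $\varrho_{j+1}=\kappa\varrho_j/4$. Choose a fine lattice in $\mathbb C^D$ and a smooth partition of unity $\{\chi_a\}$ made of lattice translates, with $\chi_a$ supported in the ball $\mathbb B(a,\varrho_{D+1})$. Consider the tuples $\mathbf a=(a_0,\dots,a_j)$ of lattice points for which these balls have a common point. Let $\delta$ be the Čech coboundary, that is, the alternating sum over omitted indices.

For $0\le j\le D$, we construct holomorphic $B_j$-valued functions $c^j_{\mathbf a}$ on $\bigcap_i\mathbb B(a_i,\varrho_{j+1})$ such that
$$Tc^0=G,\qquad Tc^j=\delta c^{j-1}\ \ (j\ge1),\qquad\sum_{\mathbf a}\int|c^j_{\mathbf a}|_\zeta^2\,e^{-\psi}\le C\|G\|_\psi^2.\tag{10}$$

At stage $j$, the prescribed right side is holomorphic on $\mathbb B(a_0,\varrho_j/2)$. For $j=0$ it is a section of $\mathcal J_X$, by (F2). For $j\ge1$ it is annihilated by $T$, because $T$ commutes with $\delta$, $\delta G=0$ and $\delta^2=0$.

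Multiply this right side by $e^{-\bar a_0^\top\zeta}$. Bound the supremum of the product on $\mathbb B(a_0,\varrho_j/4)$ by its $L^2$ norm on $\mathbb B(a_0,\varrho_j/2)$. Lift it by Lemma 4 to $\mathbb B(a_0,\varrho_{j+1})$, and divide by the same exponential. On these balls, $e^{-\psi}$ is uniformly comparable to
$$e^{|a_0|^2+\lambda(a_0)}\,\big|e^{-\bar a_0^\top\zeta}\big|^2 .$$
So the lift satisfies a weighted $L^2$ bound that is uniform in $\mathbf a$. The balls have bounded overlap, and summation gives (10).

Define the $B_j$-valued $(0,j)$-forms
$$\omega_j=\sum_{\mathbf a}c^j_{\mathbf a}\ \chi_{a_0}\,\bar\partial\chi_{a_1}\wedge\dots\wedge\bar\partial\chi_{a_j}.$$
By (10), $\|\omega_j\|_\psi\le C\|G\|_\psi$. Since $\sum_a\chi_a=1$ and $\sum_a\bar\partial\chi_a=0$, we have $T\omega_0=G$ and $T\omega_{j+1}=\bar\partial\omega_j$ for $j<D$.

Set $w_{D+1}=0$. For $j=D,\dots,1$, use (F4) to solve
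$$\bar\partial w_j=\omega_j-Tw_{j+1},\qquad\|w_j\|_\psi\le C\|G\|_\psi .$$
The right side is $\bar\partial$-closed. For $j=D$, this holds because it has top degree. For $0\le j<D$,
$$\bar\partial(\omega_j-Tw_{j+1})=T\omega_{j+1}-T(\omega_{j+1}-Tw_{j+2})=0.$$
The case $j=0$ shows that $\Phi=\omega_0-Tw_1$ is entire. It satisfies $T\Phi=G$ and $\|\Phi\|_\psi\le C\|G\|_\psi$, which proves part (ii). ∎
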